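# Complexity of Random-Walk Metropolis Algorithms on Well-Specified Bayesian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known $\mathcal O(d)$ complexity bounds for the random-walk Metropolis algorithm require asymptotic independence or an isoperimetric inequality for the target. We show that, for computing posterior marginals, these conditions can be replaced by a statistical one: the data are generated by the model. We consider smooth, confining Markov random field priors, with interactions of any fixed strength, on hyperfinite graphs of bounded degree, such as lattices and planar graphs. Each site carries a Poisson($\lambda$) number of observations from a smooth local likelihood. Fix $\epsilon>0$ and a compact interval of positive $\lambda$. For $\lambda$ outside a set of measure $\epsilon$, and with probability $1-\epsilon$ over the data, $\mathcal O(d)$ iterations from a cold start give the posterior marginals of the locally identifiable coordinates with site-averaged error $\epsilon$. On planar graphs no value of $\lambda$ is excluded. The bound holds for a single run with probability $1-e^{-d}$. In this form it characterizes hyperfiniteness among bounded-degree classes closed under induced subgraphs.

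**Contents.** 1. Introduction. 2. Background. 3. Main Results. 4. Examples and Applications. References. Appendices A–E.

## 1. Introduction

The random-walk Metropolis (RWM) algorithm is commonly said to need order $d$ iterations in dimension $d$. This rule originates in the diffusion limit of Roberts, Gelman and Gilks [RGG97] for product targets. Roberts and Rosenthal [RR16] turned that limit into a complexity bound for the law of one coordinate.

Yang, Roberts and Rosenthal [YRR20] asked how much of this theory survives for Bayesian posteriors, and in particular for sparse graphical models. They obtained the acceptance rate $0.234$ under a concentration condition on the "roughness" of the target, to be verified model by model. Their complexity bound needs much more. The coordinate of interest must be asymptotically independent of the others, and the other $d-1$ coordinates must start in stationarity. So the question remained whether RWM, started far from equilibrium, finds the marginals of a strongly dependent posterior in $\mathcal O(d)$ iterations.

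Other work answers this question under geometric assumptions. Mixing bounds are known for strongly log-concave targets [ALPW24], and spectral gap bounds under functional inequalities [LT26]. Scaling limits are known for dependent targets in stationarity [Nin22] and for product targets out of stationarity [JLM15]. Statistical assumptions have been used to obtain approximate normality [BC09] or local convexity near a good initial point [NW24]. However, sparse graphical models can have phase transitions. Conditioning on data can create one even when the prior is a product measure [RvH15], and posterior free energy barriers can defeat cold starts [BMNW23].

In this paper we prove an $\mathcal O(d)$ bound that assumes neither log-concavity, nor decay of correlations, nor a warm start. It applies to well-specified models with random design on hyperfinite graphs of bounded degree, under the smoothness, tail and identifiability conditions (M1)–(M3) below. The proof has two parts.

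1. For every sufficiently smooth and confining target on such a graph, RWM leaves each set of exponentially small probability within $\mathcal O(d)$ iterations (Theorem 3.4).
2. For typical data, the states with wrong local statistics have exponentially small posterior probability, unless the Bayes prediction risk drops abruptly at the given sample size (Theorem 3.6).

Abrupt drops are confined to a small set of sample sizes, and on planar graphs they do not occur. We also prove a converse for classes of graphs that are not hyperfinite. As a by-product, we verify the roughness condition of [YRR20] for a general class of identifiable models.

The closest earlier result is due to El Alaoui and Montanari [EM21]. They consider independent labels from a finite alphabet on an amenable graph, with a fraction of the labels revealed. For almost every value of that fraction, they show that exact computation on balls approximates the posterior marginals. We borrow their idea that a small boundary carries little information. That idea controls boundary values drawn from the model, whereas a chain out of equilibrium produces its own. Our main new step, Proposition C.3, handles every data-dependent law with expected relative entropy $o(d)$ from the posterior.

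The first part of the proof is related to Holley's free energy method [Hol71]. It also shares the viewpoint of [LMRRW24], where slowly mixing Glauber dynamics is shown to achieve weak recovery in certain inference problems. To our knowledge, no earlier result shows that RWM finds the correct marginals in the generality considered here.

The paper proceeds as follows. Section 2 gives background, Section 3 states the results, and Section 4 gives examples. The main proofs are in the appendices.

## 2. Background

### 2.1. The Algorithm

Let $\pi$ be a positive density on $\mathbb R^d$, fix $\ell>0$, and put $\sigma^2=\ell^2/d$. From the state $x$, RWM proposes $y\sim\mathcal N(x,\sigma^2I)$ and accepts with probability $1\wedge\pi(y)/\pi(x)$. We write $P$ for its kernel and $X(t)$ for the chain. A *cold start* is any point of
$$\Omega_R:=\{x:\pi(x)\ge e^{-Rd}\pi(0)\},$$
where $R$ is an arbitrary constant. For the regular targets defined below, $\Omega_R$ contains any fixed cube $[-a,a]^d$ once $R$ is large.

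As in [RR16, YRR20], we compare marginals in the Kantorovich–Rubinstein distance
$$\|\mu-\nu\|_{\rm KR}:=\sup_{\psi\in{\rm Lip}_1^1}|\mu(\psi)-\nu(\psi)|,$$
where ${\rm Lip}_1^1$ consists of the $1$-Lipschitz functions bounded by $1$.

### 2.2. Hyperfinite Graphs

Throughout, $\mathcal G$ is a class of finite graphs with degrees at most $\Delta$, closed under taking induced subgraphs. For $G\in\mathcal G$ with vertex set $[d]=\{1,\dots,d\}$, let $\mathcal H_i$ and $\mathcal H_i^2$ be the sets of sites within distance one and two of $i$. A *$k$-separator* is a set $S$ such that each component of $G-S$ has at most $k$ sites. These components are called *blocks*.

**Definition 2.1.** The class $\mathcal G$ is *hyperfinite* if for each $\eta>0$ there is a $k$ such that every $G\in\mathcal G$ has a $k$-separator with $|S|\le\eta d$. It has *square-root separators* if, for some $C_0$ and all $k$, every $G\in\mathcal G$ has a $k$-separator with $|S|\le C_0d/\sqrt k$.

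Graphs on subsets of $\mathbb Z^n$ with edges of bounded length are hyperfinite, as one sees by cutting along a randomly shifted grid. For $n\le2$ they have square-root separators. So do planar graphs, including finite trees [LT80].

### 2.3. Entropy Inequalities

We write ${\rm KL}$ for relative entropy, ${\rm TV}$ for total variation distance, $\mathsf H$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Put ${\rm FI}(\mu\|\nu)=\mu(|\nabla\log(d\mu/d\nu)|^2)$. We use the following standard facts [BGL14, BLM13].

- The entropy inequality $\mu(f)\le{\rm KL}(\mu\|\nu)+\log\nu(e^f)$, and Pinsker's inequality $2\,{\rm TV}^2\le{\rm KL}$.
- For a product measure $\nu=\bigotimes_j\nu_j$,
$$\sum_j{\rm KL}(\mu_j\|\nu_j)\le{\rm KL}(\mu\|\nu)\le\sum_j\mathbb E_\mu{\rm KL}(\mu(\cdot\,|\,x_{-j})\|\nu_j).\tag{2.1}$$
- If $\nu\propto e^{-W}$ and $\nabla^2W\succeq I/K$, then ${\rm KL}(\cdot\|\nu)\le\frac K2{\rm FI}(\cdot\|\nu)$ (Bakry–Émery). Also $\log\nu(e^{f-\nu(f)})\le K\Lambda^2/2$ for $\Lambda$-Lipschitz $f$ (Herbst).
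- Adding a function of oscillation $a$ to $W$ multiplies the constant in the Bakry–Émery inequality by at most $e^a$ (Holley–Stroock).
- On $\mathbb R^n$, $-\mathsf H(\mu)\le\frac n2\log\big(\mu(|\nabla\log\mu|^2)/n\big)$ (Stam).

## 3. Main Results

We begin with a special case.

**Corollary 3.1** (A Simple Case of Corollary 3.9). *On a square grid with $d$ sites, take the prior proportional to $\exp(-|x|^2/2-\sum_{i\sim j}w_{ij}(x_i,x_j))$. Suppose the $w_{ij}$ are $C^2$, with first and second derivatives bounded by a constant. Draw $X^*$ from the prior, and at each site $i$ draw a Poisson($\lambda$) number of $\mathcal N(X_i^*,1)$ observations.*

*For all $\lambda,\ell,\epsilon>0$ there is an integer $T$ such that, for all large $d$, the following holds with probability at least $1-\epsilon$. The histograms of the first $Td$ iterates of RWM, started at $0$, are within KR distance $\epsilon$ of the posterior marginals at all but $\epsilon d$ sites.*

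### 3.1. The Model

Fix $L\ge1$, a sequence $\omega_m\to0$, and a graph $G\in\mathcal G$. The first assumption concerns the prior.

**(M1)** The prior is $p\propto e^{-U}$, where $U=U_0+U_1$ with $U_0,U_1\in C^2$, and for all $i,j$,
$$\nabla^2U_0\succeq I/L,\qquad|\partial_iU_1|\le L,\qquad|\partial_{ij}U|\le L\,\mathbf 1\{j\in\mathcal H_i\},\qquad p(x_i^2)\le L.$$

The second concerns the likelihood.

**(M2)** An observation at site $i$ has a positive density $q_i(y\,|\,x)$ that depends only on $x_{\mathcal C_i}$, for a clique $\mathcal C_i\ni i$. As a function of $x_{\mathcal C_i}$, $-\log q_i(y\,|\,x)$ has second partial derivatives bounded by $L$. It is the sum of a convex $C^2$ function and a $C^2$ function with first partial derivatives bounded by $L$.

The third says that a set $O\subseteq[d]$ of coordinates of interest is locally identifiable.

**(M3)** For $i\in O$ and $m\ge1$ there is an estimator $\hat x_{i,m}$, based on $m$ observations at each site of $\mathcal H_i$, such that for all $x$,
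$$\mathbb E_x\big[2\wedge|\hat x_{i,m}-x_i|\big]\le\omega_m\Big(1+\sum_{j\in\mathcal H_i^2}x_j^2\Big).$$

*Remark 3.2.* The function $U_0$ serves only to confine the tails. Since $L$ is arbitrary, $U_1$ can create deep wells and strong, frustrated interactions. Condition (M3) amounts to uniform consistency on bounded sets. The estimators appear only in the proof.

The data $D=D^\lambda$ are generated from the model. Draw $X^*\sim p$ and, independently, i.i.d. counts $N_i\sim{\rm Poisson}(\lambda)$. Then draw $N_i$ observations from $q_i(\cdot\,|\,X^*)$ at each site, all conditionally independent. Equivalently, a Poisson($\lambda d$) number of observations is taken at uniformly chosen sites. We assume $\lambda\in[1/L,L]$ and write $\pi_D$ for the posterior.

With $W_i:=O\cap\mathcal H_i$, our measure of error is
$$\rho(\mu,\nu):=\frac1d\sum_{i=1}^d\|\mu_{W_i}-\nu_{W_i}\|_{\rm KR}.$$
It controls the marginals of single coordinates in $O$ and the joint marginals of neighbors.

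### 3.2. Escape from Unlikely Sets

The first result involves no data.

**Definition 3.3.** A density $\pi\propto e^{-V}$ is *$K$-regular* on $G$ if $V=V_0+V_1$ with $V_0,V_1\in C^2$, and there are numbers $L_i\ge1$ such that
$$\nabla^2V_0\succeq I/K,\qquad|\partial_iV_1|\le L_i,\qquad|\partial_{ij}V|\le L_i\mathbf 1\{j\in\mathcal H_i\},$$
$$\sum_iL_i^{L_i/K}\le Kd,\qquad|\nabla V(0)|^2\le Kd.$$

The site-dependent constants accommodate the Poisson counts. Lemma A.1 shows that $\pi_D$ is regular with high probability.

**Theorem 3.4** (Escape in Linear Time). *Let $\mathcal G$ be hyperfinite, and fix $K,R,\ell,b,\kappa,\epsilon>0$. There are $T,d_0<\infty$ with the following property. Suppose $\pi$ is $K$-regular on $G\in\mathcal G$, $d\ge d_0$, and $\pi(A)\le e^{-bd}$. Then for all $x\in\Omega_R$ and $n\ge Td$,*
$$P^n(x,A)\le\epsilon,\qquad\mathbb P_x\Big(\frac1n\sum_{t<n}\mathbf 1_A(X(t))>\epsilon\Big)\le e^{-\kappa d}.$$

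*Proof.* See Appendix B. ∎

### 3.3. Concentration of the Posterior

**Definition 3.5** (Learning Curve). Let $Y_i'$ be a fresh observation at site $i$. The learning curve is
$$r(\lambda):=\frac1d\sum_iI(X^*;Y_i'\,|\,D^\lambda).$$

This is the excess logarithmic loss of the posterior predictive distribution. It is nonincreasing in $\lambda$, and bounded by a constant depending on $\Delta$ and $L$; see (A.5). For $\psi=(\psi_1,\dots,\psi_d)$ with $\psi_i\in{\rm Lip}_1^1$, put
$$F_\psi(x):=\frac1d\sum_i\big(\psi_i(x_{W_i})-\pi_D(\psi_i)\big).$$
Then $\rho(\mu,\pi_D)=\sup_\psi\mu(F_\psi)$.

**Theorem 3.6** (Exponential Concentration). *Let $\mathcal G$ be hyperfinite, and fix $L$, $(\omega_m)$ and $\epsilon>0$. There is a $\gamma>0$, and for each $h\in(0,1/(2L)]$ there are $b>0$ and $d_0<\infty$, with the following property. Suppose a model on $G\in\mathcal G$ satisfies (M1)–(M3), $d\ge d_0$, and*
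$$r(\lambda-h)-r(\lambda+h)\le\gamma.\tag{3.1}$$
*Then, with probability at least $1-\epsilon$ over the data, $\pi_D(F_\psi>\epsilon)\le e^{-bd}$ for all $\psi$.*

*Proof.* See Appendix C. ∎

### 3.4. Complexity Bounds

Combining the two theorems gives our main result.

**Theorem 3.7** (Complexity from a Cold Start). *Let $\mathcal G$ be hyperfinite, and fix $L,(\omega_m),R,\ell$ and $\epsilon>0$. There is a $\gamma>0$, and for each $h\in(0,1/(2L)]$ there are $T,d_0<\infty$, with the following property. Suppose a model on $G\in\mathcal G$ satisfies (M1)–(M3) and (3.1), and $d\ge d_0$. Then, with probability at least $1-\epsilon$ over the data, RWM with target $\pi_D$ satisfies*
$$\rho\big(P^n(x,\cdot),\pi_D\big)\le\epsilon,\qquad\mathbb P_x\Big(\rho\Big(\frac1n\sum_{t<n}\delta_{X(t)},\pi_D\Big)>\epsilon\Big)\le e^{-d}\tag{3.2}$$
*for all $x\in\Omega_R$ and all $n\ge Td$.*

*Proof.* See Section C.4. ∎

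On planar graphs, condition (3.1) is automatic. This supporting fact adapts the rounding argument of Aizenman and Wehr [AW90], in a finite form similar to [Cha18].

**Proposition 3.8.** *Suppose $\mathcal G$ has square-root separators. For all $L$ and $\gamma>0$ there is an $h>0$ such that (3.1) holds for every model satisfying (M1)–(M2) and every $\lambda\in[1/L,L]$.*

*Proof.* See Appendix D. ∎

**Corollary 3.9.** *Let $\mathcal G$ be hyperfinite, and fix $L,(\omega_m),R,\ell,\epsilon$. There are $T,d_0<\infty$ such that, for every model satisfying (M1)–(M3) with $d\ge d_0$, the conclusion of Theorem 3.7 holds for all $\lambda\in[1/L,L]$ outside a set of Lebesgue measure at most $\epsilon$. This set may depend on the model. It is empty if $\mathcal G$ has square-root separators.*

*Proof.* We have $\int_{1/L}^L[r(\lambda-h)-r(\lambda+h)]\,d\lambda\le2h\,r(0)$. So (3.1) fails on a set of measure at most $2h\,r(0)/\gamma$, which is at most $\epsilon$ for small $h$. The last claim follows from Proposition 3.8. ∎

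*Remark 3.10.* These results concern an average over sites, and assert nothing about total variation mixing. The constant $T$ is independent of $d$, but our proof makes it very large. Bounded degree excludes hyperparameters linked to a growing number of coordinates, such as those in the examples of [YRR20]. We make no claim for misspecified models or fixed designs.

### 3.5. Sharpness

The order $d$ cannot be improved. Let $Z$ be the $d\times d$ matrix of the first $d$ standardized proposal increments. With probability at least $1-e^{-d/2}$ we have $\|Z\|_{\rm op}\le3\sqrt d$, and then $|X(t)-X(0)|\le3\ell\sqrt t$ for $t\le d$. So $o(d)$ iterations leave most coordinates almost unmoved. When $O=[d]$, such runs from $0$ and from $(1,\dots,1)$ cannot both be accurate.

The condition on the graphs is also necessary. The next result is analogous to the characterization of amenability by the Ising model in a field [JS99].

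**Theorem 3.11** (Necessity of Hyperfiniteness). *Suppose $\mathcal G$ is not hyperfinite, and fix $\ell$. There are $L\ge2$, $(\omega_m)$, $R$, $C$ and $\epsilon_0>0$ with the following property. For every large $k$ there is a model on some $G\in\mathcal G$, with $d>k$, satisfying (M1)–(M3) with $O=[d]$. For each $\lambda\in[1,2]$, with probability at least $1/2$ over its data,*
$$\sup_{x\in\Omega_R}\mathbb P_x\Big(\rho\Big(\frac1n\sum_{t<n}\delta_{X(t)},\pi_D\Big)\ge\epsilon_0\Big)\ge\exp(-C2^{-k}n)\quad\text{for all }n\ge1.$$
*Consequently, the first assertion of Corollary 3.9 holds for all choices of the constants if and only if $\mathcal G$ is hyperfinite.*

*Proof.* See Appendix E. ∎

If $\mathcal G$ contains a family of expanders, the proof allows $k=\lfloor d/2\rfloor$. Runs of exponential length then fail with probability bounded away from zero.

## 4. Examples and Applications

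### 4.1. Verifying the Assumptions

Suppose $U=|x|^2/2+U_1$ with $|\partial_iU_1|\le a$. Integration by parts gives $p(x_i\partial_iU)=1$, so $p(x_i^2)\le(1+a)^2$. For such priors, (M1) reduces to derivative bounds.

Conditions (M2) and (M3) hold with $O=[d]$ for observations of $x_i$ in Gaussian or Student noise, using the sample median. They also hold for logistic observations, using the logit of a clipped sample mean.

**Example 4.1** (Image Restoration). On a square grid, take the edge-preserving prior
$$U(x)=\frac{|x|^2}2+\beta\sum_{i\sim j}\log\big(1+(x_i-x_j)^2\big),$$
with any of these likelihoods. For large $\beta$ the posterior is typically not log-concave. Corollary 3.9 applies for every $\beta$ and every $\lambda>0$.

**Example 4.2** (Robust Spatial Smoothing). On a planar map of bounded degree, take a centered conditional autoregressive Gaussian prior whose precision matrix has eigenvalues in a fixed compact subset of $(0,\infty)$. Use Student errors. Corollary 3.9 again applies for every $\lambda>0$.

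**Example 4.3** (A Spin Glass Prior). On a box in $\mathbb Z^3$, take
$$U(x)=\frac{|x|^2}2-\beta\sum_{i\sim j}J_{ij}\tanh x_i\tanh x_j,\qquad|J_{ij}|\le1,$$
with Gaussian observations. Corollary 3.9 applies, with its exceptional set, for every $\beta$ and every choice of couplings.

### 4.2. The Roughness Condition

Condition (A5) of [YRR20] requires concentration of $I_d(x)=d^{-1}|\nabla\log\pi_D(x)|^2$.

**Proposition 4.4.** *Consider a sequence of models on a hyperfinite class, with $d\to\infty$, satisfying (M1)–(M3) with fixed constants and $O=[d]$. Suppose that*
$$\lim_{h\to0}\limsup_d\,[r(\lambda-h)-r(\lambda+h)]=0,$$
*as is always the case on planar graphs. If $X\sim\pi_D$, then $I_d(X)-\pi_D(I_d)\to0$ in probability, jointly over $D$ and $X$.*

*Proof.* By Lemma A.1 we may restrict to the event that $\pi_D\propto e^{-V}$ is $K$-regular, with $K$ fixed. Put $f_i=(\partial_iV)^2$. Integration by parts gives $\pi_D(f_i)\le L_i$ and $\pi_D(f_i^2)\le3L_i^2$. Hence $f_i'=(f_i\wedge M)\mathbf 1\{L_i\le M\}$ satisfies
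$$\frac1d\sum_i\pi_D(|f_i-f_i'|)\le\frac4{Md}\sum_iL_i^2\le\frac{C_K}M.$$
Each $f_i'$ depends only on $x_{\mathcal H_i}$, and $f_i'/C_M\in{\rm Lip}_1^1$ for a constant $C_M$. Theorem 3.6 holds for all $\psi$ simultaneously, so it applies to $\psi_i=\pm f_i'/C_M$. Let $d\to\infty$ and then $M\to\infty$. ∎

## References

[ALPW24] C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* 34 (2024).

[AW90] M. Aizenman and J. Wehr. Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130 (1990).

[Bax05] P. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15 (2005).

[BC09] A. Belloni and V. Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. *Ann. Statist.* 37 (2009).

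[BGL14] D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford, 2013.

[BMNW23] A. Bandeira, A. Maillard, R. Nickl and S. Wang. On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Phil. Trans. R. Soc. A* 381 (2023).

[Cha18] S. Chatterjee. On the decay of correlations in the random field Ising model. *Comm. Math. Phys.* 362 (2018).

[EM21] A. El Alaoui and A. Montanari. On the computational tractability of statistical estimation on amenable graphs. *Probab. Theory Related Fields* 181 (2021). arXiv:1904.03313.

[GMT06] S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11 (2006).

[Hol71] R. Holley. Free energy in a Markovian model of a lattice spin system. *Comm. Math. Phys.* 23 (1971).

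[JLM15] B. Jourdain, T. Lelièvre and B. Miasojedow. Optimal scaling for the transient phase of the random walk Metropolis algorithm: the mean-field limit. *Ann. Appl. Probab.* 25 (2015).

[JS99] J. Jonasson and J. Steif. Amenability and phase transition in the Ising model. *J. Theoret. Probab.* 12 (1999).

[LMRRW24] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849.

[LT26] S. Liu and X. T. Tong. Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry. arXiv:2601.21763.

[LT80] R. Lipton and R. Tarjan. Applications of a planar separator theorem. *SIAM J. Comput.* 9 (1980).

[Nin22] N. Ning. Convergence of Dirichlet forms for MCMC optimal scaling with dependent target distributions on large graphs. arXiv:2210.17042.

[NW24] R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. *J. Eur. Math. Soc.* 26 (2024).

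[RGG97] G. O. Roberts, A. Gelman and W. R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* 7 (1997).

[RR16] G. O. Roberts and J. S. Rosenthal. Complexity bounds for Markov chain Monte Carlo algorithms via diffusion limits. *J. Appl. Probab.* 53 (2016).

[RvH15] P. Rebeschini and R. van Handel. Phase transitions in nonlinear filtering. *Electron. J. Probab.* 20 (2015).

[RWŽ23] M. Romero, M. Wrochna and S. Živný. Pliability and approximating Max-CSPs. *J. ACM* 70 (2023).

[YRR20] J. Yang, G. O. Roberts and J. S. Rosenthal. Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Process. Appl.* 130 (2020). arXiv:1904.12157.

## Appendix A. Preliminary Estimates

Constants $C,c>0$ may change from line to line. They depend on $\Delta$ and on whichever of $K,L,\ell,R$ are in use, but never on $d$. Further dependence is shown by subscripts.

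Let $\pi$ be $K$-regular. Then $\sum_iL_i^4\le Cd$. By symmetry of the Hessian, $|\partial_{ij}V|\le L_i\wedge L_j$, so
$$|z^T\nabla^2V(x)z|\le Q(z):=(\Delta+1)\sum_iL_iz_i^2.\tag{A.1}$$
Thus $V-V(0)\le C(1+a^2)d$ on $[-a,a]^d$. Strong convexity of $V_0$ and the bound $|\nabla V_1|^2\le Cd$ give $V(x)-V(0)\ge|x|^2/(4K)-Cd$. After normalizing,
$$\pi\ge e^{-Cd}\text{ on }[-1,1]^d,\qquad\pi(x)\le e^{Cd-|x|^2/(4K)}.\tag{A.2}$$
Hence $\pi(e^{|x|^2/(8K)})\le e^{Cd}$. The Markov and entropy inequalities give, for every $\mu$,
$$\pi(|x|^2>Cd)\le e^{-d},\qquad\mu(|x|^2)\le C\big(d+{\rm KL}(\mu\|\pi)\big).\tag{A.3}$$

**Lemma A.1.** *Under (M1)–(M2), the prior is $C$-regular. For each $\epsilon>0$ there is a $K=K(\Delta,L,\epsilon)$ such that $\pi_D$ is $K$-regular with probability at least $1-\epsilon$.*

*Proof.* The derivative bounds hold with $L_i=L(1+\sum_{j\in\mathcal H_i}N_j)$. Poisson tails give $\mathbb EL_i^{L_i/(2L)}\le C$.

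Given $D$, the law of $X^*$ is $\pi_D$. So $\mathbb E[\partial_iV(X^*)^2]=\mathbb E[\partial_{ii}V(X^*)]\le C$. Also
$$|\partial_iV(0)|\le|\partial_iV(X^*)|+L_i\sum_{j\in\mathcal H_i}|X_j^*|,$$
and $L_i$ is independent of $X^*$. Thus $\mathbb E|\nabla V(0)|^2\le Cd$, and Markov's inequality finishes the proof. The prior is the case $\lambda=0$. ∎

Next, Taylor's theorem and $\int q_i(y\,|\,x+z)\,dy=1$ give $\mathbb E_x\exp(z\cdot\nabla\log q_i(Y\,|\,x))\le e^{C|z|^2}$ for all $z$. So the score has mean zero, and a second use of Taylor's theorem gives
$${\rm KL}\big(q_i(\cdot\,|\,x)\,\|\,q_i(\cdot\,|\,x')\big)\le C|x_{\mathcal C_i}-x'_{\mathcal C_i}|^2.\tag{A.4}$$
Suppose $Y_i'$ is independent of $(\zeta,\zeta')$ given $X^*$. By the chain rule,
$$I(X^*;Y_i'\,|\,\zeta)-I(X^*;Y_i'\,|\,\zeta,\zeta')=I(\zeta';Y_i'\,|\,\zeta)\ge0,\qquad I(X^*;Y_i')\le C.\tag{A.5}$$
The last bound uses (A.4) with $x'=0$.

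We need a weighted form of hyperfiniteness. It is known (see [RWŽ23]), and we include the short proof. Write $w(S)=\sum_{i\in S}w_i$.

**Lemma A.2.** *Let $\mathcal G$ be hyperfinite and $\eta>0$. There is a $k$ such that every $G\in\mathcal G$, with any weights $w_i>0$, has a $k$-separator $S$ with $w(S)\le\eta\,w([d])$.*

*Proof.* Fix an integer $M\ge2+3(\Delta+1)/\eta$, and call $\lfloor\log_Mw_i\rfloor$ the level of $i$. Delete each site that has a neighbor at least two levels higher. This removes at most a fraction $\Delta/M$ of the weight. Delete also the lightest residue class of levels modulo $M$, which removes at most a fraction $1/M$.

In each remaining component the weights differ by a factor of at most $M^M$. Apply Definition 2.1 to each component, with $\eta/(3M^M)$ in place of $\eta$. ∎

## Appendix B. Proof of Theorem 3.4

### B.1. A Logarithmic Sobolev Inequality with Small Defect

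**Lemma B.1.** *Let $\nu\propto e^{-V_0-V_1}$ on $\mathbb R^n$, with $\nabla^2V_0\succeq I/K$ and $|\nabla V_1|\le\Lambda$. Then*
$${\rm KL}(\mu\|\nu)\le2K\,{\rm FI}(\mu\|\nu)+3K\Lambda^2,\qquad{\rm KL}(\mu\|\nu)\le C_{\Lambda,n}\,{\rm FI}(\mu\|\nu).$$

*Proof.* Let $\nu_0\propto e^{-V_0}$, and normalize so that $\nu_0(V_1)=0$. The entropy and Herbst inequalities give
$${\rm KL}(\mu\|\nu)={\rm KL}(\mu\|\nu_0)+\mu(V_1)+\log\nu_0(e^{-V_1})\le2\,{\rm KL}(\mu\|\nu_0)+K\Lambda^2.$$
By Bakry–Émery, ${\rm KL}(\mu\|\nu_0)\le K({\rm FI}(\mu\|\nu)+\Lambda^2)$. This proves the first bound.

For the second we use a smoothing device due to Miclo. Convolve $V_1$ with $\mathcal N(0,s^2I)$, where $s=2K\Lambda$. The result has Hessian norm at most $\Lambda/s=1/(2K)$, and differs from $V_1$ by at most $\Lambda s\sqrt n$. Now apply Bakry–Émery and Holley–Stroock. ∎

**Proposition B.2.** *For each $\delta>0$ there is a $C_\delta$ such that, for every $K$-regular $\pi$ on a graph in $\mathcal G$,*
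$${\rm KL}(\mu\|\pi)\le C_\delta\,{\rm FI}(\mu\|\pi)+\delta d$$
*whenever $\mu\propto f^2\pi$ with $f$ bounded and Lipschitz.*

*Proof.* Write ${\rm FI}={\rm FI}(\mu\|\pi)$. Lemma B.1 gives ${\rm KL}(\mu\|\pi)\le C({\rm FI}+d)$, so we may assume ${\rm FI}\le d$. By (A.3), the weights
$$w_i=1+\partial_iV(0)^2+\sum_{j\in\mathcal H_i}\big(\mu(x_j^2)+\pi(x_j^2)\big)$$
then satisfy $w([d])\le Cd$.

*Step 1: a separator.* Fix $\eta\in(0,1)$. For $M\ge1$, put $E=\{i:L_i>M\}$ and $j_0=\lceil M/\eta\rceil$. At most $Kd\,M^{-M/K}(\Delta+1)^{j_0}$ sites lie within distance $j_0$ of $E$. Choose $M=M(\eta)$ so that this number is at most $\eta^2d$.

For some $1\le j\le j_0$, the set $S_1$ of sites at distance exactly $j$ from $E$ has $w(S_1)\le\eta\,w([d])/M$. Let $B_0$ be the set of sites at distance less than $j$. By Lemma A.2, the graph induced on the sites at distance more than $j$ has a $k$-separator $S_2$ with $w(S_2)\le\eta\,w([d])/M$, where $k=k(\eta)$. With $S=S_1\cup S_2$,
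$$Mw(S)\le C\eta d,\qquad|B_0|\le\eta^2d,\qquad L_i\le M\ \text{ for }i\notin B_0.$$

*Step 2: the conditional law.* Given $x_S$, the measure $\pi$ is a product over $B_0$ and blocks of size at most $k$. Use the upper bound in (2.1). Apply the first inequality of Lemma B.1 on $B_0$ and the second on the other blocks. Since $\sum_{i\in B_0}L_i^2\le C\eta d$ by Cauchy–Schwarz,
$$\mathbb E_\mu{\rm KL}\big(\mu(\cdot\,|\,x_S)\,\|\,\pi(\cdot\,|\,x_S)\big)\le C_\eta\,{\rm FI}+C\eta d.$$

*Step 3: the marginal law.* Let $X\sim\pi$ and $X'\sim\mu$ be independent. Then
$$\begin{aligned}{\rm KL}(\mu_S\|\pi_S)&\le{\rm KL}(\mu_S\otimes\pi_{S^c}\|\pi)\\&=-\mathsf H(\mu_S)+\mathsf H(X_S\,|\,X_{S^c})+\mathbb E[V(X_S',X_{S^c})-V(X)].\end{aligned}$$
The second term is at most $w(S)$, by comparison with a standard Gaussian. For $i\in S$,
$$|\partial_iV(x)|\le|\partial_iV(0)|+M\sum_{j\in\mathcal H_i}|x_j|.$$
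So the third term is at most $CMw(S)$. The same bound and Jensen's inequality give
$$\mu_S(|\nabla\log\mu_S|^2)\le\mu(|\nabla_S\log\mu|^2)\le2\,{\rm FI}+CM^2w(S).$$
By Stam's inequality and $\log t\le t/M+\log M$, the first term is at most ${\rm FI}+CMw(S)$.

Thus ${\rm KL}(\mu_S\|\pi_S)\le{\rm FI}+C\eta d$. Add this to Step 2 and take $\eta$ small. ∎

### B.2. Transfer to the Metropolis Kernel

We use close coupling as in [ALPW24], followed by the truncation argument of [GMT06]. Norms are those of $L^p(\pi)$, and $\mathcal E(f)=\langle f,(I-P)f\rangle$.

**Lemma B.3.** *For each $\delta>0$ there is a $c_\delta>0$ such that, for all large $d$, all $t$ and all $f\in L^2(\pi)$,*
$$\|P^tf\|_2\le e^{-c_\delta t}\|f\|_2+e^{2\delta d}\|f\|_1.$$

*Proof.* Let $Z$ be standard Gaussian. By (A.1), symmetry and Jensen's inequality, the acceptance probability at any $x$ is at least
$$\mathbb E\big[\mathbf 1\{\nabla V(x)\cdot Z\le0\}e^{-\sigma^2Q(Z)/2}\big]\ge\tfrac12e^{-\sigma^2\mathbb EQ(Z)/2}\ge\alpha,\tag{B.1}$$
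where $\alpha>0$ is a constant.

Suppose $|x-y|\le\alpha\sigma$. The two proposal laws are then within $\alpha/2$ in total variation. Every proposed point is at least as likely to be accepted from the state of lower density. So $P(x,\cdot)$ and $P(y,\cdot)$ share mass at least $\alpha/2$.

Let $0<\pi(A)\le e^{-3\delta d}$. Define
$$A_1=\{x\in A:P(x,A^c)<\alpha/4\},\qquad A_2=\{x\notin A:P(x,A)<\alpha/4\},$$
and let $A_3$ be the remaining states. Then $A_1$ and $A_2$ are at distance at least $\alpha\sigma$. Reversibility gives $\mathcal E(\mathbf 1_A)\ge\alpha\pi(A_3)/8$.

We claim that $\pi(A_3)\ge c_\delta\pi(A)$. We may assume $\pi(A_3)\le\pi(A)/2$, so that $\pi(A_1)\ge\pi(A)/2$. Put
$$g=\big(1-{\rm dist}(\cdot,A_1)/(\alpha\sigma)\big)_+,\qquad\mu\propto g^2\pi.$$
For large $d$ we have $\pi(g>0)\le2\pi(A)\le e^{-2\delta d}$, so ${\rm KL}(\mu\|\pi)\ge2\delta d$. Also $\nabla g=0$ almost everywhere outside $A_3$. Proposition B.2 gives
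$$\delta d\le\frac{4C_\delta\,\pi(A_3)}{\alpha^2\sigma^2\pi(A_1)}.$$
Since $d\sigma^2=\ell^2$, the claim follows.

Thus $\mathcal E(\mathbf 1_A)\ge\phi\,\pi(A)$ for all such $A$, with $\phi\in(0,1)$ independent of $d$. The co-area formula and Cauchy–Schwarz give Cheeger's bound $\mathcal E(g)\ge\frac{\phi^2}2\|g\|_2^2$ for all $g\ge0$ with $\pi(g>0)\le e^{-3\delta d}$. For $f\ge0$, apply it to $g=(f-e^{3\delta d}\|f\|_1)_+$ to obtain
$$\mathcal E(f)\ge\mathcal E(g)\ge\tfrac{\phi^2}2\big(\|f\|_2^2-2e^{3\delta d}\|f\|_1^2\big).$$

The operator $P$ is positive semidefinite, since the Gaussian kernel and $\pi(x)\wedge\pi(y)$ are positive semidefinite kernels; see also [Bax05]. Therefore $\|Pf\|_2^2\le\|f\|_2^2-\mathcal E(f)$. Iteration gives
$$\|P^tf\|_2^2\le e^{-\phi^2t/2}\|f\|_2^2+2e^{3\delta d}\|f\|_1^2.$$
Take square roots. For signed $f$, use $|P^tf|\le P^t|f|$. ∎

### B.3. Completion of the Proof

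By (B.1), the number of acceptances in $t_0$ steps dominates a binomial variable with parameters $t_0$ and $\alpha$. Choose $t_0=\lceil C_\kappa d\rceil$ so that fewer than $d$ acceptances occur with probability at most $e^{-(\kappa+1)d}$.

Along a path of accepted moves from $x$ to $y$, the product of the acceptance probabilities is at most $\pi(y)/\pi(x)$. For $j\ge d$, the density of $\mathcal N(0,j\sigma^2I)$ is at most $\ell^{-d}$. Sum over the at most $2^{t_0}$ acceptance patterns. On the event of at least $d$ acceptances, $X(t_0)$ therefore has density at most $2^{t_0}\ell^{-d}\pi(y)/\pi(x)$. By (A.2), for $x\in\Omega_R$,
$$P^{t_0}(x,\cdot)=f\pi+\nu,\qquad0\le f\le e^{C_1d},\qquad\nu\ge0,\qquad\nu(\mathbb R^d)\le e^{-(\kappa+1)d},\tag{B.2}$$
with $C_1$ independent of $d$.

Apply Lemma B.3 with $\delta=b/16$. Cauchy–Schwarz gives
$$P^n(x,A)\le e^{-d}+\big(e^{C_1d-c_\delta(n-t_0)}+e^{bd/8}\big)e^{-bd/2}.$$
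This proves the first assertion.

Since $\|\mathbf 1_Ag\|_1\le e^{-bd/2}\|g\|_2$, the lemma also gives an $s=\lceil C_bd\rceil$ such that
$$\|P^t(\mathbf 1_Ag)\|_2\le e^{-bd/4}\|g\|_2\qquad(t\ge s).$$
So the stationary chain visits $A$ at $j$ given times, pairwise at least $s$ apart, with probability at most $e^{-jbd/4}$.

Fix $j$ with $jb/4\ge C_1+\kappa+2$. Take $T$ so large that $t_0+2js\le\epsilon Td/2$. Suppose the chain visits $A$ more than $\epsilon n$ times before time $n\ge Td$. Choosing visits one at a time, we find at least $(\epsilon n/2)^j$ ordered $j$-tuples of visit times in $[t_0,n)$ that are pairwise $s$ apart. By (B.2) and Markov's inequality, this has probability at most
$$e^{-(\kappa+1)d}+(2/\epsilon)^je^{C_1d-jbd/4}.$$
For large $d$ this is at most $e^{-\kappa d}$. ∎

## Appendix C. Proofs of Theorems 3.6 and 3.7

Let $S$ be a $k$-separator. A clique meets at most one block. To each block $B$ attach the *group* $\Gamma=\{i:\mathcal C_i\cap B\ne\emptyset\}$, which contains $B$. A site with $\mathcal C_i\subseteq S$ forms a group by itself, with empty block.

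The groups partition $[d]$ and have at most $(\Delta+1)k$ sites each. Write $\Gamma(i)$ for the group of $i$, and $D_\Gamma^s$ for the data in $\Gamma$ at intensity $s$. Given $X_S^*$, the pairs consisting of $X_B^*$ and all observations in the corresponding group are independent.

### C.1. Two Information Bounds

**Lemma C.1.** *Let $X$ have finite second moments and the same conditional law given $X_S$ as under $p$. Generate the observations from $X$. Then*
$$\int_0^{L+1}\sum_iI(X_S;Y_i'\,|\,D^s_{\Gamma(i)})\,ds\le C\sum_{j\in S}\sum_{i\in\mathcal H_j}\big(\mathbb EX_i^2\,\mathbb EX_j^2\big)^{1/2}.$$

*Proof.* Fix a group $\Gamma$ with block $B$. For $n\in\mathbb N^\Gamma$, let $D_n$ consist of $n_i$ observations at each $i\in\Gamma$, and put $F(n)=I(X_S;D_n)$. Increasing $n_i$ by one increases $F$ by $I(X_S;Y_i'\,|\,D_n)$, which is at most $I(X;Y_i')<\infty$. Differentiating the Poisson average of $F$ gives
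$$\frac d{ds}I(X_S;D_\Gamma^s)=\sum_{i\in\Gamma}I(X_S;Y_i'\,|\,D_\Gamma^s).$$
So it suffices to bound, and sum over groups,
$$I(X_S;D_\Gamma^{L+1})\le I(X_S;X_B)+I(X_S;D_\Gamma^{L+1}\,|\,X_B).$$

For the last term, compare with data generated after setting $X_S$ to zero. By (A.4), the term is at most $C\sum_{i\in\Gamma}\sum_{j\in\mathcal C_i\cap S}\mathbb EX_j^2$.

For the other term, let $X'$ be an independent copy of $X$. Write $U(x_B,x_S)$ for $U$ with the remaining coordinates set to zero. By Jensen's inequality,
$$I(X_S;X_B)\le\mathbb E\log\frac{p(X_B\,|\,X_S)}{p(X_B'\,|\,X_S)}=\mathbb E[U(X_B',X_S)-U(X_B,X_S)].$$
Subtract $\mathbb E[U(X_B',0)-U(X_B,0)]=0$. By (M1), the resulting mixed difference is at most
$$L\sum_{j\in S}\sum_{i\in B\cap\mathcal H_j}\mathbb E\big[|X_j|\,|X_i-X_i'|\big].$$
Cauchy–Schwarz finishes the proof. ∎

Call $(g_i)$ an *$m$-predictive family* if $g_i(x)=\mathbb E_x\phi_i(\mathbf Y_i)$, where $|\phi_i|\le1$ and $\mathbf Y_i$ consists of $m$ fresh observations at each site of $\mathcal H_i^2$.

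**Lemma C.2.** *Let the observations be generated from $X$ and be independent of $\zeta$ given $X$. Let the counts be independent of $(X,\zeta)$. If $(g_i)$ is $m$-predictive, $\Gamma$ is a set containing $\mathcal H_i^2$, and $s\in[1/(2L),L+1]$, then*
$$\mathbb E\big(\mathbb E[g_i(X)\,|\,\zeta,D_\Gamma^s]-\mathbb E[g_i(X)\,|\,D_\Gamma^s]\big)^2\le C_m\sum_{j\in\mathcal H_i^2}I(\zeta;Y_j'\,|\,D_\Gamma^s)^{1/2}.$$

*Proof.* In both conditional expectations we may replace $g_i(X)$ by $\phi_i(\mathbf Y_i)$. Put $\iota_j(n)=I(\zeta;Y_j'\,|\,D_n)$. List the observations in $\mathbf Y_i$. Let $j_a$ be the site of the $a$th, and $v_a$ the count vector of its predecessors.

Condition on the counts being $n$. By Pinsker's inequality and the chain rule, the mean squared difference is at most
$$4\wedge2\sum_a\iota_{j_a}(n+v_a)\le4\sum_a\iota_{j_a}(n+v_a)^{1/2}.$$
If $N$ is the vector of Poisson($s$) counts, the law of $N+v$ has density
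$$\prod_js^{-v_j}n_j(n_j-1)\cdots(n_j-v_j+1)$$
with respect to the law of $N$. For $v=v_a$, its $L^2$ norm is at most $C_m$. By Cauchy–Schwarz, $\mathbb E\,\iota_j(N+v_a)^{1/2}\le C_m(\mathbb E\,\iota_j(N))^{1/2}$. ∎

### C.2. Stability of Posterior Predictions

**Proposition C.3.** *Let $\mathcal G$ be hyperfinite, and fix $L,m,\epsilon$. There is a $\gamma>0$, and for each $h\in(0,1/(2L)]$ a $\delta\in(0,1]$, with the following property. Assume (M1), (M2) and (3.1). Let $\mu_D$ be any data-dependent law with $\mathbb E\,{\rm KL}(\mu_D\|\pi_D)\le\delta d$. Then every $m$-predictive family satisfies*
$$\frac1d\sum_i\mathbb E|\mu_D(g_i)-\pi_D(g_i)|\le\epsilon.$$

The idea is to treat a draw from $\mu_D$ as the true parameter of a second Bayesian model. Locally, the two models generate almost the same data. They therefore make almost the same local predictions, even at a slightly larger sample size. This forces the boundary values to be irrelevant in the second model as well.

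*Proof. Step 1: the second model.* Given $D$, draw $\tilde X\sim\mu_D$. Writing $\mathcal L$ for the law, we have
$${\rm KL}\big(\mathcal L(\tilde X,D)\,\|\,\mathcal L(X^*,D)\big)\le\delta d.\tag{C.1}$$
By (A.3) for the prior, $\mathbb E|\tilde X|^2\le Cd$. Fix $\eta\in(0,1)$. Lemma A.2, with weights $1+\mathbb E\tilde X_i^2$, gives a $k$-separator $S$ such that
$$|S|+\mathbb E|\tilde X_S|^2\le\eta^2d.$$
Here $k$ depends on $\eta$ but not on $\delta$ or $\mu_D$.

Let $\hat X_S$ have the law of $\tilde X_S$, and complete $\hat X$ using $p(\cdot\,|\,x_S)$. Generate data $\hat D^s$ from $\hat X$. Since ${\rm KL}(\mathcal L(\hat X)\|p)\le d$, we also have $\mathbb E|\hat X|^2\le Cd$. So the bound in Lemma C.1 is at most $C\eta d$ for both $X^*$ and $\hat X$.

For a group $\Gamma$ with block $B$, let $\tau_\Gamma$ be the total variation distance between the laws of $(\tilde X_S,\tilde X_B,D_\Gamma^\lambda)$ and $(\hat X_S,\hat X_B,\hat D_\Gamma^\lambda)$. In (C.1), condition on the coordinates in $S$ and use the lower bound in (2.1). Pinsker's inequality gives $2\sum_\Gamma\tau_\Gamma^2\le\delta d$. Hence
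$$\frac1d\sum_i\tau_{\Gamma(i)}\le C(k\delta)^{1/2}.\tag{C.2}$$

*Step 2: three predictors.* Call $i$ *interior* if $\mathcal H_i^2\cap S=\emptyset$. All but $C\eta^2d$ sites are interior. For such $i$, the set $\mathcal H_i^2$ lies in one block $B$, and $g_i$ depends only on $(x_S,x_B)$. Write ${\rm Av}$ for $d^{-1}$ times the sum over interior sites. Define
$$g_i^{\rm loc}=\mathbb E[g_i(X^*)\,|\,D^s_{\Gamma(i)}],\qquad g_i^{\rm all}=\mathbb E[g_i(X^*)\,|\,D^s],$$
$$g_i^{\rm sep}=\mathbb E[g_i(X^*)\,|\,X_S^*,D^s_{\Gamma(i)}]=\mathbb E[g_i(X^*)\,|\,X_S^*,D^s].$$
Put $M^\bullet(s)={\rm Av}\,\mathbb E(g_i^\bullet)^2$. These three functions are nondecreasing in $s$, and $M^{\rm loc}\le M^{\rm all}\le M^{\rm sep}$. Their differences are the mean squared differences of the predictors. Hats denote the same objects in the second model. As functions of $(x_S,D_{\Gamma(i)})$, the predictors $\hat g_i^{\rm sep}$ and $g_i^{\rm sep}$ coincide.

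Apply Lemma C.2 with $\zeta=X_S^*$, then Jensen's inequality and Lemma C.1. The average of $M^{\rm sep}-M^{\rm loc}$ over either $[\lambda-h,\lambda]$ or $[\lambda,\lambda+h]$ is at most
$$\xi:=C_m(\eta/h)^{1/2}.$$
The same holds with hats. By monotonicity,
$$M^{\rm loc}(\lambda)\ge M^{\rm all}(\lambda-h)-\xi,\qquad\hat M^{\rm sep}(\lambda)\le\hat M^{\rm loc}(\lambda+h)+\xi.\tag{C.3}$$

Now apply Lemma C.2 with $\Gamma=[d]$, $s=\lambda-h$, and $\zeta$ an additional data set of intensity $2h$. By (A.5) and (3.1),
$$M^{\rm all}(\lambda+h)-M^{\rm all}(\lambda-h)\le C_m\sqrt\gamma.$$
Together with (C.3), this gives
$$M^{\rm all}(\lambda+h)-M^{\rm loc}(\lambda)\le C_m\sqrt\gamma+\xi.\tag{C.4}$$

*Step 3: comparison of the two models.* Fix an interior site $i$, and put $\Gamma=\Gamma(i)$. For $n\in\mathbb N^\Gamma$, let $t(n)$ be the total variation distance between the laws of $D_n$ and $\hat D_n$. Write $N^s$ for the Poisson($s$) counts on $\Gamma$. Then $\mathbb E\,t(N^\lambda)\le\tau_\Gamma$.

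Let $v=m\mathbf 1_{\mathcal H_i^2}$ and $s\in\{\lambda,\lambda+h\}$. The density of $N^s+v$ with respect to $N^\lambda$ is the density in Lemma C.2 multiplied by $\prod_{j\in\Gamma}e^{\lambda-s}(s/\lambda)^{n_j}$. Its $L^2$ norm is at most $C_{m,k}$. Since $t\le1$,
$$\theta_i:={\rm TV}\big(\mathcal L(D_\Gamma^s,\mathbf Y_i),\mathcal L(\hat D_\Gamma^s,\hat{\mathbf Y}_i)\big)=\mathbb E\,t(N^s+v)\le C_{m,k}\tau_\Gamma^{1/2}.$$

The functions $g_i^{\rm loc}$ and $\hat g_i^{\rm loc}$ are the regressions of $\phi_i$ on the data under these two laws. Consider
$${\rm sign}(g_i^{\rm loc}-\hat g_i^{\rm loc})\,(\phi_i-\hat g_i^{\rm loc}).$$
This function is bounded by $2$. Its mean is zero under the second law, and is $\mathbb E|g_i^{\rm loc}(D_\Gamma^s)-\hat g_i^{\rm loc}(D_\Gamma^s)|$ under the first. So the latter is at most $4\theta_i$. Consequently the second moments of the two predictors, each under its own law, differ by at most $9\theta_i$.

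Put $\chi:=C_{m,k}\delta^{1/4}$, with a sufficiently large constant. By (C.2), for both values of $s$,
$${\rm Av}\,\mathbb E|g_i^{\rm loc}(D^s)-\hat g_i^{\rm loc}(D^s)|\le\chi,\qquad|M^{\rm loc}(s)-\hat M^{\rm loc}(s)|\le\chi.\tag{C.5}$$
Combining (C.3)–(C.5), we obtain
$$\hat M^{\rm sep}(\lambda)-\hat M^{\rm loc}(\lambda)\le\beta:=C_m\sqrt\gamma+2\xi+2\chi.\tag{C.6}$$

*Step 4: conclusion.* Take $s=\lambda$. The measure $\pi_D(\cdot\,|\,x_S)$ is a product over blocks, and the mean of $g_i$ under it is $g_i^{\rm sep}(x_S,D)$. Apply the chain rule to ${\rm KL}(\mu_D\|\pi_D)$, followed by (2.1) and Pinsker's inequality. This gives
$${\rm Av}\,\mathbb E\big|\mu_D(g_i\,|\,\tilde X_S)-g_i^{\rm sep}(\tilde X_S,D)\big|\le(2k\delta)^{1/2}\le\chi.$$
By (C.2) and (C.6),
$${\rm Av}\,\mathbb E\big|g_i^{\rm sep}(\tilde X_S,D)-\hat g_i^{\rm loc}(D)\big|\le\sqrt\beta+\chi.$$
By (C.4) and (C.5),
$${\rm Av}\,\mathbb E\big|\hat g_i^{\rm loc}(D)-\pi_D(g_i)\big|\le\sqrt\beta+\chi.$$
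Add these bounds, average over $\tilde X_S$ given $D$, and restore the sites that are not interior. We get
$$\frac1d\sum_i\mathbb E|\mu_D(g_i)-\pi_D(g_i)|\le C\eta^2+2\sqrt\beta+3\chi.$$
Choose $\gamma$ first. Given $h$, choose $\eta$, which determines $k$. Finally choose $\delta$. ∎

### C.3. Proof of Theorem 3.6

It suffices to prove the theorem with $3\epsilon$ in place of $\epsilon$. Take $K$ from Lemma A.1, and suppose $\pi_D$ is $K$-regular. By (A.3), the ball $\mathcal B=\{|x|^2\le C_Kd\}$ has $\pi_D(\mathcal B^c)\le e^{-d}$, and $\pi_D(|x|^2)\le C_Kd$.

Pad each $x_{W_i}$ with zeros to a vector in $\mathbb R^{\Delta+1}$. By Arzelà–Ascoli, ${\rm Lip}_1^1$ is totally bounded in the norm $\sup_z|\varphi(z)|/(1+|z|^2)$. So there is a finite set $\Psi\subset{\rm Lip}_1^1$, independent of $d$ and $D$, such that
$$\text{every }\psi\text{ has a }\psi'\in\Psi^d\text{ with }|F_\psi-F_{\psi'}|\le\epsilon\text{ on }\mathcal B.\tag{C.7}$$

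For $\varphi\in\Psi$, put $g_i^\varphi(x)=\mathbb E_x\varphi((\hat x_{j,m})_{j\in W_i})$. This family is $m$-predictive. By (M3),
$$\frac1d\sum_i\max_{\varphi\in\Psi}|g_i^\varphi(x)-\varphi(x_{W_i})|\le C\omega_m(1+|x|^2/d).$$
For $J\subseteq[d]$, let $G_{\varphi,J}=d^{-1}\sum_{i\in J}(g_i^\varphi-\pi_D(g_i^\varphi))$. With $m$ fixed and large, and $J_\varphi=\{i:\psi_i'=\varphi\}$, we obtain
$$F_\psi\le2\epsilon+\sum_{\varphi\in\Psi}G_{\varphi,J_\varphi}\quad\text{on }\mathcal B.\tag{C.8}$$

Put $\epsilon'=\epsilon/|\Psi|$, and take $\gamma,\delta$ from Proposition C.3 with accuracy $\epsilon'^2$. Let $E_\varphi$ be the event that $\pi_D(G_{\varphi,J}>\epsilon')>e^{-\delta d}$ for some $J$. On $E_\varphi$, let $\mu_D$ be $\pi_D$ conditioned on $\{G_{\varphi,J}>\epsilon'\}$, for the first such $J$ in a fixed ordering. Elsewhere let $\mu_D=\pi_D$.

Then ${\rm KL}(\mu_D\|\pi_D)\le\delta d$, so Proposition C.3 gives $\epsilon'\,\mathbb P(E_\varphi)\le\epsilon'^2$. Hence, with probability at least $1-2\epsilon$, the posterior is $K$-regular and no $E_\varphi$ occurs. In that case (C.8) gives, for all $\psi$ and large $d$,
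$$\pi_D(F_\psi>3\epsilon)\le e^{-d}+|\Psi|e^{-\delta d}\le e^{-\delta d/2}.\qquad∎$$

### C.4. Proof of Theorem 3.7

It suffices to prove the theorem with $4\epsilon$ in place of $\epsilon$. With probability at least $1-2\epsilon$, the conclusions of Lemma A.1 and Theorem 3.6 both hold. Take $\mathcal B$ and $\Psi$ as in (C.7). After decreasing $b$, each set
$$A_{\psi'}=\{F_{\psi'}>\epsilon\}\cup\mathcal B^c,\qquad\psi'\in\Psi^d,$$
has posterior probability at most $e^{-bd}$. Since $|F_\psi|\le2$, every probability measure $\mu$ satisfies
$$\rho(\mu,\pi_D)=\sup_\psi\mu(F_\psi)\le2\epsilon+2\max_{\psi'\in\Psi^d}\mu(A_{\psi'}).$$
Apply Theorem 3.4 with $\kappa=1+\log|\Psi|$. Its first assertion gives the first bound in (3.2). Its second assertion and a union bound over $\Psi^d$ give the other. ∎

## Appendix D. Proof of Proposition 3.8

Here constants may also depend on $C_0$. Fix integers $t\ge2$ and $J\ge1$, and put $k_j=t^{4j}$ for $1\le j\le J+1$. Choose a $k_j$-separator as in Definition 2.1 for each $j$, and let $S_j$ be the union of those with index at least $j$. Then $S_j$ is a $k_j$-separator,
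$$S_1\supseteq S_2\supseteq\cdots,\qquad|S_j|\le Cd/\sqrt{k_j},$$
and the corresponding groups $\Gamma_j(i)$ increase with $j$.

For a fixed count vector $n$, with data $D$ having these counts, put
$$u_{ij}(n)=I(X^*;Y_i'\,|\,D_{\Gamma_j(i)}),\qquad l_{ij}(n)=I(X^*;Y_i'\,|\,X^*_{S_j},D).$$
By conditional independence, $D$ may be replaced by $D_{\Gamma_j(i)}$ in $l_{ij}$. So both quantities depend on at most $Ck_j$ counts. By (A.5), they lie in $[0,C]$, $u_{ij}$ decreases in $j$, and $l_{ij}$ increases in $j$.

Let $u_j(s)$ and $l_j(s)$ be their averages over $i$ and over Poisson($s$) counts. Then $l_j\le r\le u_j$. Put $w_j=u_j-l_j$. By (A.5) and Lemma C.1,
$$\int_0^{L+1}w_j(s)\,ds\le C/\sqrt{k_j}.\tag{D.1}$$

On $a$ sites, the likelihood ratio of Poisson($s$) counts to Poisson($\lambda$) counts has second moment $\exp(a(s-\lambda)^2/\lambda)$. The relative entropy is at most the logarithm of this. Pinsker's inequality therefore gives
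$$|u_j(s)-u_j(\lambda)|+|l_j(s)-l_j(\lambda)|\le C\sqrt{k_j}\,|s-\lambda|.\tag{D.2}$$
The function $(u_{ij}-l_{ij})-(u_{i,j+1}-l_{i,j+1})$ is nonnegative and bounded, and depends on at most $Ck_{j+1}$ counts. Cauchy–Schwarz gives
$$w_j(s)-w_{j+1}(s)\le Ce^{Ck_{j+1}(s-\lambda)^2}\big(w_j(\lambda)-w_{j+1}(\lambda)\big)^{1/2}.\tag{D.3}$$

The sequence $w_j(\lambda)$ is bounded and decreasing, so some $j\le J$ has $w_j(\lambda)-w_{j+1}(\lambda)\le C/J$. By (D.1), some $s\in[\lambda,\lambda+t/\sqrt{k_{j+1}}]$ has $w_{j+1}(s)\le C/t$. Then (D.2) and (D.3) give
$$w_j(\lambda)\le C/t+Ce^{Ct^2}J^{-1/2}.$$
A further use of (D.2) gives
$$r(\lambda-h)-r(\lambda+h)\le u_j(\lambda-h)-l_j(\lambda+h)\le C/t+Ce^{Ct^2}J^{-1/2}+Ch\sqrt{k_J}.$$
Choose $t$, then $J$, then $h$. ∎

## Appendix E. Proof of Theorem 3.11

*Step 1: the graph.* There is an $\eta>0$ such that, for every $k$, some nonempty $G\in\mathcal G$ has the following property:
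$$\text{each set }A\text{ with }1\le|A|\le k\text{ has more than }\eta|A|\text{ outside neighbors.}\tag{E.1}$$
Otherwise, for each $\eta$ and a suitable $k$, we could repeatedly remove a set violating (E.1) and put its outside neighbors into a separator. This would make $\mathcal G$ hyperfinite. Fix such a graph, and note that $d>k$.

By the co-area formula and Cauchy–Schwarz, every vector $z\ge0$ supported on at most $k$ sites satisfies
$$\sum_{i\sim j}(z_i-z_j)^2\ge\frac{\eta^2}{2\Delta}\sum_iz_i^2.\tag{E.2}$$

*Step 2: the model.* Let $\Phi$ be the standard Gaussian distribution function. Choose $a>0$ so that $\theta=\Phi(-a)/\Phi(a)$ satisfies $(e\Delta)^3e^2\theta\le1/2$. Let $v$ be smooth and nondecreasing, with $v'\le2$, equal to $0$ on $(-\infty,a]$ and to $1$ on $[a+1,\infty)$. Put $z_i=v(x_i-1)$ and
$$U(x)=\frac{|x|^2}2+H\Big(\frac{2\Delta}{\eta^2}\sum_{i\sim j}(z_i-z_j)^2-\sum_iz_i^2\Big).$$
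Observations at $i$ are Bernoulli with mean $(1+\Phi(x_i))/3$. This mean is strictly increasing in $x_i$ and lies in $[1/3,2/3]$. For fixed $H$, conditions (M1)–(M3) hold with constants independent of $k$, as in Section 4.1.

The function $E=U-|x|^2/2+Hd$ is at least $H\sum_i(1-z_i)$, and vanishes on $[a+2,\infty)^d$. Nonnegativity of ${\rm KL}(p\|\mathcal N(0,I))$ gives $p(E)\le-d\log\Phi(-a-2)$. Put $\beta=\eta/(\eta+\Delta)$, and choose $H$ so large that $d^{-1}\sum_ip(1-z_i)\le\beta/8$. By Markov's inequality, with probability at least $3/4$,
$$\frac1d\sum_i\pi_D(1-z_i)\le\beta/2.\tag{E.3}$$

*Step 3: a trap.* Define
$$f(x)=\prod_{A\text{ connected},\ |A|=k}\Big(1-\prod_{i\in A}v(x_i)\Big).$$
If $f(x)>0$, each component of $\{i:z_i>0\}$ has fewer than $k$ sites. Then (E.1) gives $\eta\,\#\{z_i>0\}\le\Delta\,\#\{z_i=0\}$, so at least $\beta d$ sites have $z_i=0$. Use the test functions $(1-z_i)/2$. Under (E.3), a run that stays in $\{f>0\}$ has error at least $\epsilon_0:=\beta/4$.

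We bound $\nabla f$ by a Peierls argument. Call $i$ *high* if $x_i>a$. If $\partial_if(x)\ne0$, then $f(x)>0$, and $i$ lies in a component $A$ of high sites with $|A|\ge k$. At most $(e\Delta)^n$ connected sets of size $n$ contain a given site. Hence $|\partial_if|\le2(e\Delta)^kf_{\rm out}$, where $f_{\rm out}$ is the product of the factors whose sets avoid $A$.

Keep $x_{A^c}$ fixed, and replace $x_A$ by any point of $(-\infty,a]^A$. After this replacement, $f$ equals $f_{\rm out}$. The quantity $U-|x|^2/2$ has not increased, by (E.2) applied to each component of $\{z_j>0\}$ in $A$. The likelihood has decreased by a factor of at most $2^{N(A)}$, where $N(A)=\sum_{j\in A}N_j$. Integrating the Gaussian factors gives
$$\frac{\pi_D((\partial_if)^2)}{\pi_D(f^2)}\le4(e\Delta)^{2k}\sum_{\substack{A\ni i\text{ connected}\\|A|\ge k}}\theta^{|A|}2^{N(A)}.$$
Since $\mathbb E2^{N(A)}\le e^{2|A|}$, the right side has mean at most $8\cdot2^{-k}$. So, with probability at least $1/2$, the bound (E.3) holds, $\pi=\pi_D$ is $C$-regular, and
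$$\pi(|\nabla f|^2)\le Cd\,2^{-k}\pi(f^2).$$

*Step 4: the chain.* By (A.1), for all $x,y$ and $t\in[0,1]$,
$$\pi(x)\wedge\pi(x+y)\le\pi(x+ty)\,e^{Q(y)/8}.$$
Write the increment of $f$ as an integral along the proposed move, and apply Cauchy–Schwarz. For large $d$ this gives
$$\mathcal E(f)\le\frac{\sigma^2}2\int\mathbb E\big[(\nabla f(x)\cdot Z)^2e^{\sigma^2Q(Z)/8}\big]\pi(dx)\le C\sigma^2\pi(|\nabla f|^2)\le C2^{-k}\|f\|_2^2.$$
The Gaussian expectation is bounded in this way because $\sigma^2\sum_iL_i\le C$ and $\sigma^2\max_iL_i\to0$.

By (A.2), $\|f\|_2^2\ge\pi([-1,0]^d)\ge e^{-Cd}$, while
$$\pi(\Omega_R^c)\le\big(e^{-Rd}\pi(0)\big)^{1/2}\int\pi(x)^{1/2}\,dx\le e^{(C-R/2)d}.$$
For a large constant $R$, the function $f_R=f\mathbf 1_{\Omega_R}$ therefore satisfies $\|f-f_R\|_2^2\le2^{-d}\|f\|_2^2$. Since $d>k$, it follows that $\mathcal E(f_R)\le C2^{-k}\|f_R\|_2^2$.

Let $P_*$ be the kernel $P$ killed on leaving $\{f_R>0\}$. It is self-adjoint, with $L^2$ norm at least $1-C2^{-k}$. By Schur's test,
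$$\sup_{x:\,f_R(x)>0}P_*^n\mathbf 1(x)\ge\|P_*^n\|_{2\to2}\ge(1-C2^{-k})^n.$$
For large $k$ this proves the stated bound.

Finally, for any fixed $T$, take $n=\lceil Td\rceil$. For large $k$ the bound exceeds $e^{-d}$, for every $\lambda\in[1,2]$. So the first assertion of Corollary 3.9 fails whenever $\epsilon<\epsilon_0\wedge\frac12$. ∎
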